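# What can the encroaching supplier do when its profit is not concave? A Rearrangement Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wadhwa and Kavitha found that unequal price sensitivities can destroy the concavity of an encroaching supplier's profit. We ask what remains when this happens. Our market has any number of in-house and out-house units, linear demands, and an arbitrary network along which lost customers move. We study co-existence, with a separate wholesale price for each out-house unit, no truncated demands and no price ceilings. The profit is not concave and the feasible prices do not form a lattice. Nevertheless, the supplier's gain over a baseline policy admits a fully polynomial-time approximation scheme. The scheme applies to every quadratic program $\max\{b^\top z-z^\top Mz: 0\le z\le\bar z\}$ whose matrix is an inverse M-matrix, symmetric or not. Exact optimization is NP-hard, even without operating costs, once a single in-house unit lacks a customer base of its own. We also prove that customer bases are complements for the supplier, and that the highest optimal prices are nondecreasing in each of them.

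## I. Introduction

An encroaching supplier sells material to independent manufacturers and also competes with them through a production unit of its own [3]. Wadhwa and Kavitha [1] study this arrangement when each of two units has a loyal customer base, and a fraction $\varepsilon$ of the customers lost by one unit move to the other.

In their model the two cross-price effects, $\varepsilon\alpha_1$ and $\varepsilon\alpha_2$, are unequal. Their Lemma 1 shows that when

$$(8-6\varepsilon^2)\alpha_1\alpha_2-\varepsilon^2(\alpha_1^2+\alpha_2^2)<0, \tag{1}$$

the supplier is driven to a boundary regime, such as holding its rival at par (zero profit). Condition (1) says that the profit is not concave. With two units one can compare the regimes one by one. With $n$ units there are $2^n$ of them, and the standard theory of multi-product pricing does not apply.

We ask whether this particular loss of concavity makes the supplier's problem as unmanageable as a general nonconvex program. For the model of Section II, our findings are as follows.

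(i) On every network, a policy that secures a fraction $1-\delta$ of the optimal gain over a baseline can be found in time polynomial in the input length and $1/\delta$ (Theorem 1). The baseline holds every out-house unit at par and sells nothing in-house. This is the main result. It rests on a rearrangement lemma showing that a certain local relaxation is exact.

(ii) Unless P = NP, the error $\delta$ cannot be removed. The exact problem is NP-hard with one in-house unit that has no customer base, even when operating costs vanish and nobody exits (Theorem 2). It is polynomial if every unit's own base is large enough to cover its costs (Proposition 1).

(iii) The optimal profit is supermodular in the market potentials. The highest optimal wholesale and retail prices are nondecreasing in every potential (Theorem 3), although they can jump.

### Literature Survey

The closest works are [1] and its extension [2], which adds shut-down and elimination. Both treat two units by enumerating regimes. Supply chains with many products and affine demand are analyzed in [4], under positive definiteness of the price-sensitivity matrix.

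Even for a monopolist, tractability under linear demand is usually obtained by assuming concavity [5, Ch. 8]. Work that drops this assumption uses supermodularity of the profit over a *product* set of prices. Ito and Fujimaki [7] take finite price lists. Burer, Natarajan and Willemsen [6] take a box on which all demands are assumed nonnegative, where Bach's method [8] gives additive approximations. Our constraints are lower bounds on demands, which are what "at par" and "at a loss" express, and they destroy the lattice structure. For the same reason Topkis's theorems [17] do not directly give (iii). See [18] for preservation of supermodularity under other non-lattice constraints.

General approximation schemes for quadratic programs need a fixed number of nonconvex directions [10], or take time exponential in $1/\delta$ [11]. One nonconvex direction already causes NP-hardness [12], even on the simplex [13]. Like [13], we reduce from Subset Sum with geometric weights; the additional work is to realize the instance as a market.

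We borrow several tools. Our linear program is a basic relaxation in the sense of valued constraint satisfaction [15]. Sorting scenarios is the comonotone coupling of [8], and the transfers in Lemma 2 come from majorization theory [16]. Proposition 1 adapts the squared-variable argument of Kim and Kojima [9].

## II. Problem statement

A supplier with procurement cost $C_0\ge0$ serves units $1,\dots,n$. Set $\sigma_k=1$ if unit $k$ is out-house and $\sigma_k=0$ if it is in-house. The supplier moves first. It quotes a retail price $p_k$ for each in-house unit and a wholesale price $q_k$ for each out-house unit. The out-house units then choose their retail prices simultaneously, or decline to operate and receive zero.

**Market Response:** The demand of unit $k$ is $x_k^+$, where

$$x_k=d_k-\alpha_kp_k+\sum_{l\ne k}\varepsilon_{kl}\,\alpha_lp_l. \tag{2}$$

Here $d_k\ge0$ is its market potential and $\alpha_k>0$ its price sensitivity. A fraction $\varepsilon_{kl}\ge0$ of the customers lost by $l$ turn to $k$. We assume $\sum_k\varepsilon_{kl}<1$ for every $l$.

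**Utilities:** Unit $k$ has production cost $C_k\ge0$, and we put $c_k=C_0+C_k$. An operating out-house unit earns $x_k^+(p_k-q_k-C_k)-O_k$, with operating cost $O_k\ge0$. The supplier's *margin* is $m_k=q_k-C_0$ at an out-house unit and $m_k=p_k-c_k$ at an in-house unit. Its own operating costs are constant under co-existence, so it maximizes the gross profit $\Pi=\sum_km_kx_k^+$.

A *co-existence outcome* is a pair $(p,q)$ with $x\ge0$ in which every out-house unit operates and plays a best response. If a policy admits such an outcome, we take it to be the one played. This extends the preference for operating in [1].

The condition $x\ge0$ says that no unit loses more customers than it attracts. An in-house unit may still sell nothing, and thus operate at a loss. For two units this is the region $\mathcal F_{co}^+$ of [1] without its bounds on prices. Prices are real numbers; Lemma 1(c) deals with their signs.

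Put $\ell_k=\sqrt{\alpha_kO_k}$ for out-house units and $\ell_k=0$ for in-house units. Call unit $k$ *self-sufficient* if

$$d_k>\alpha_kc_k+2\ell_k.$$

This is the counterpart of assumption A.1 of [1]. We impose it only where stated. In algorithmic statements the data, including $\ell$, are rationals written in binary.

### A. Preliminary analysis and discussions

An *M-matrix* here is an invertible matrix with nonpositive off-diagonal entries and a nonnegative inverse. Inequalities between vectors or matrices are entrywise. Let $P=(\varepsilon_{kl})$ with zero diagonal, $A=\operatorname{diag}(\alpha_k)$ and $S=\operatorname{diag}(\sigma_k)$. Define

$$M=A^{-1}\big((I-P)^{-1}+S\big),\qquad b=A^{-1}(I-P)^{-1}d-c. \tag{3}$$

**Lemma 1.**

(a) A policy has at most one co-existence outcome. The sales vectors of such outcomes are exactly the $x\ge\ell$, and out-house unit $k$ is at par exactly when $x_k=\ell_k$. The margins can be taken to be $m=b-Mx$. So the supplier solves

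$$\Pi^*=\max_{x\ge\ell}\Pi(x),\qquad \Pi(x)=b^\top x-x^\top Mx. \tag{4}$$

(b) $B=M^{-1}$ is an M-matrix, and $x=a-Bm$, where

$$a=Q\,(d-Ac+PAc),\qquad Q=(I+S-PS)^{-1}\ge0.$$

(c) If the out-house units are self-sufficient, any $x\ge\ell$ can be replaced in polynomial time by one with nonnegative prices and no smaller profit.

All proofs are in Appendix A. For one in-house and one out-house unit with $\varepsilon_{12}=\varepsilon_{21}=\varepsilon$, the inequality $\det(M+M^\top)<0$ is exactly (1).

In terms of margins, the profit $m^\top(a-Bm)$ is supermodular, but the feasible set is not a lattice. For example, the constraint $(m_1+m_2)/2-m_3\ge0$ holds at $(2,0,1)$ and $(0,2,1)$ and fails at their minimum.

## III. Co-existence

### A. An exact local relaxation

Let $N\ge0$ have spectral radius below one. Consider the function $\beta^\top z-z^\top(I-N)^{-1}z$. With $u=(I-N)^{-1}z$ and $r=Nu$, it equals $\sum_k(u_k-r_k)(\beta_k-u_k)$, a sum of one term per unit.

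For $V\in\mathbb R^T$, let $\operatorname{low}_t(V)$ be the sum of its $t$ smallest entries. This function is monotone, positively homogeneous, superadditive and invariant under permutations.

A list of $T$ feasible vectors $z$, or *scenarios*, gives lists $R_k,U_k$ of the values of $r_k,u_k$. By superadditivity they satisfy (6) below. Condition (6) forgets which scenario of one unit goes with which scenario of another. The next lemma shows that nothing is gained by forgetting.

**Lemma 2.** Let $I_1,\dots,I_n\subset[0,\infty)$ be compact intervals, possibly points. Suppose $R_k,U_k\in[0,\infty)^T$ satisfy, for all $k$ and $t$,

$$U_k(t)-R_k(t)\in I_k, \tag{5}$$

$$\operatorname{low}_t(R_k)\ge\sum_jN_{kj}\operatorname{low}_t(U_j). \tag{6}$$

Then some $z\in\prod_kI_k$ satisfies

$$\beta^\top z-z^\top(I-N)^{-1}z\ \ge\ J:=\frac1T\sum_{k,t}\big(U_k(t)-R_k(t)\big)\big(\beta_k-U_k(t)\big).$$

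### B. Near-optimal policies on every network

**Theorem 1.**

(a) Let $M$ be a rational inverse M-matrix, let $b$ be rational, and let each $\bar z_k$ be a positive rational or $+\infty$. Put $H(z)=b^\top z-z^\top Mz$ and $H^*=\max_{0\le z\le\bar z}H(z)$. Given $\delta\in(0,1)$, a feasible $z$ with $H(z)\ge(1-\delta)H^*$ can be computed deterministically in time polynomial in the input length and $1/\delta$.

(b) For every market of Section II, one can compute within the same time bound a co-existence outcome with

$$\Pi(x)-\Pi(\ell)\ge(1-\delta)\big(\Pi^*-\Pi(\ell)\big).$$

If $\Pi(\ell)\ge0$, for instance when out-house operating costs vanish, then $\Pi(x)\ge(1-\delta)\Pi^*$.

**Remarks:** No bound is needed on the ratios $\alpha_k/\alpha_l$, on the number of nonconcave directions, or on how close $\sum_k\varepsilon_{kl}$ is to one. Part (a) also covers a monopolist with demand $a-Bp$, for any M-matrix $B$, whose prices are restricted only by nonnegativity of demand and by capacities.

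The hypothesis on $M$ cannot be weakened to $M\ge0$. Take $b=2\cdot\mathbf 1$, and let $M$ be the identity plus the adjacency matrix of a graph. The maximum over $z\ge0$ is then the independence number [14], so such a scheme would give P = NP.

### C. Exact optimization

**Theorem 2.** Deciding whether $\Pi^*$ reaches a given rational number is NP-complete. This remains true when all of the following hold:

- exactly one unit is in-house, and its market potential is zero;
- every out-house unit is self-sufficient, and all operating costs vanish;
- the network is acyclic, $\sum_k\varepsilon_{kl}<1/3$ for all $l$, and $1/64\le\alpha_k\le2$ for all $k$.

The single unit that is not self-sufficient is the source of the difficulty.

**Proposition 1.** If every unit is self-sufficient, then (4) has exactly one local maximizer, and it can be computed exactly in polynomial time.

## IV. Comparison Analysis

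We now compare markets that differ only in their potentials $d$. Write $\vee$ and $\wedge$ for the entrywise maximum and minimum. Wholesale prices are taken as in Lemma 1(a).

**Theorem 3.** For all $d,d'\ge0$,

$$\Pi^*(d\vee d')+\Pi^*(d\wedge d')\ge\Pi^*(d)+\Pi^*(d').$$

For each $d$, one optimal outcome has the highest wholesale and retail prices at all units simultaneously. These prices are nondecreasing in $d$.

Thus additional loyal customers of one unit are worth at least as much to the supplier when the other units have larger bases, even though the products are substitutes.

## V. Numerical Observations

The following example can be solved by hand. Unit 1 is out-house, with $d_1=d\in[11,13]$, $\alpha_1=1$, $c_1=0$ and $O_1=1$. Unit 2 is in-house, with $d_2=0$, $\alpha_2=1/128$ and $c_2=640$. Let $\varepsilon_{21}=1/2$ and $\varepsilon_{12}=0$. Maximizing over $x_2$ leaves

$$x_1(d-2x_1)+8\big((d-10-x_1)^+\big)^2,\qquad x_1\ge1.$$

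This function is convex up to $x_1=d-10$ and concave beyond it. The candidates are $x_1=d/4$, worth $d^2/8$, and $x_1=1$, worth $d-2+8(d-11)^2$. They tie at $d=12$.

Below $12$, the in-house unit sells nothing and the rival earns a positive profit. Above $12$, the rival is held at par. At the switch, $(q_1,p_1,p_2)$ jumps from $(6,9,576)$ to $(10,11,672)$, upward in every coordinate as Theorem 3 requires. The rival's profit drops from $8$ to $0$. That a larger potential can push the rival to par was also observed in [2].

## VI. Conclusions

The loss of concavity identified in [1] makes exact optimization hard, but it leaves both approximability and monotone comparative statics intact. Our running time is a polynomial of high degree, and a practical algorithm remains to be found. We have not treated price ceilings, truncated demands, exit or a common wholesale price. The transfers in Lemma 2 need not respect these features.

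## References

[1] G. Wadhwa and V. Kavitha. What should the encroaching supplier do in markets with some loyal customers? A Stackelberg game approach. arXiv:2504.09591, 2025.

[2] G. Wadhwa and V. Kavitha. What should the encroaching supplier do?: A Stackelberg game approach. arXiv:2607.22846, 2026.

[3] A. Arya, B. Mittendorf and D. Sappington. The bright side of supplier encroachment. *Marketing Science* 26, 2007.

[4] A. Federgruen and M. Hu. Sequential multiproduct price competition in supply chain networks. *Operations Research* 64, 2016.

[5] G. Gallego and H. Topaloglu. *Revenue Management and Pricing Analytics*. Springer, 2019.

[6] S. Burer, K. Natarajan and R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996, revised 2026.

[7] S. Ito and R. Fujimaki. Large-scale price optimization via network flow. *NeurIPS*, 2016.

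[8] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming* 175, 2019.

[9] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications* 26, 2003.

[10] S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57, 1992.

[11] I. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization* 24, 2002.

[12] P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* 1, 1991.

[13] Y. Chen and Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

[14] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 1965.

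[15] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* 44, 2015.

[16] A. Marshall, I. Olkin and B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

[17] D. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

[18] X. Chen, P. Hu and S. He. Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Operations Research* 61, 2013.

[19] C. Johnson and R. Smith. Inverse M-matrices, II. *Linear Algebra and its Applications* 435, 2011.

[20] S. Vavasis. Quadratic programming is in NP. *Information Processing Letters* 36, 1990.

[21] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix A

We use these standard facts (see [19] and its references).

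- A matrix with nonpositive off-diagonal entries and positive column sums is an M-matrix.
- For $N\ge0$, the matrix $I-N$ is an M-matrix exactly when $N$ has spectral radius below one.
- M-matrices remain M-matrices when a nonnegative diagonal is added.
- M-matrices and inverse M-matrices have positive diagonals. Both classes are closed under principal submatrices and positive diagonal scalings.

### Proof of Lemma 1

(a) Put $s=d+PAp$. An operating out-house unit maximizes $(s_k-\alpha_kp_k)^+(p_k-q_k-C_k)$. A price with $x_k>0$ is optimal exactly when

$$p_k-q_k-C_k=x_k/\alpha_k. \tag{7}$$

A price with $x_k=0$ is optimal exactly when $q_k+C_k\ge p_k$. In that case lowering $q_k$ until (7) holds changes no utility, and we always do so.

In both cases $\alpha_kp_k=\min\{s_k,(s_k+\alpha_k(q_k+C_k))/2\}$. This system is an $\ell_1$-contraction in the variables $\alpha_kp_k$, which gives uniqueness.

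By (7), the unit earns $x_k^2/\alpha_k-O_k$. So it is willing to operate exactly when $x_k\ge\ell_k$. Conversely, any $x\ge\ell$ determines $p$ through (2) and $q$ through (7). Finally, $m=p-c-A^{-1}Sx=b-Mx$. The maximum in (4) is attained on a compact set, since $M\ge0$ has positive diagonal.

(b) The matrix $I+S-PS$ has positive column sums, so $Q\ge0$. From (3), $B=Q(I-P)A$, and $a=Bb$ has the stated form. Also $Q(I-P)S=I-Q$. If $S$ is any positive diagonal matrix, this identity shows that $Q(I-P)$ has nonpositive off-diagonal entries. Our $S$ is a limit of such matrices, so the same holds for it.

(c) Visit each $k$ once, and lower $x_k$ as long as $m_k<0$ and $x_k>\ell_k$. Since

$$\partial\Pi/\partial x_k=m_k-(M^\top x)_k, \tag{8}$$

the profit does not fall. No margin falls either, since $M\ge0$.

Afterwards, units with $m_k\ge0$ have nonnegative prices. The set $W$ of other units has $x_W=\ell_W$. By (2),

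$$(Ap)_W\ge(I-P_{WW})^{-1}(d-\ell)_W\ge(d-\ell)_W\ge0.$$

For out-house $k\in W$, (7) then gives $q_k\ge(d_k-2\ell_k)/\alpha_k-C_k\ge0$. ∎

### Proof of Lemma 2

Sorting every $R_k$ and $U_k$ increasingly preserves (6). It preserves (5), because entrywise inequalities pass to order statistics. It does not decrease $J$: only the terms $+\sum_tR_k(t)U_k(t)$ change, and the rearrangement inequality applies to them.

Consider all nonnegative families that satisfy (5) and (6) and have value at least $J$. Choose one that minimizes

$$\Phi=\sum_{k,t}\operatorname{low}_t(R_k).$$

A minimizer exists because the sublevel sets are compact. Sort it, which leaves $\Phi$ unchanged. We claim that $R_k=\sum_jN_{kj}U_j$ for every $k$.

Fix $k$. Write $R=R_k$, $U=U_k$, $X=U-R$ and $\tilde R=\sum_jN_{kj}U_j$. All the $U_j$ are sorted, so $\tilde R$ is sorted, and (6) reads

$$e(t):=\sum_{i\le t}\big(R(i)-\tilde R(i)\big)\ge0.$$

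Suppose $e\not\equiv0$, and let $s$ be the first index with $e(s)>0$. Then $R(s)>\tilde R(s)\ge0$. If $s>1$, also $R(s)>\tilde R(s-1)=R(s-1)$. So $R(s)$ can be lowered slightly while $R$ stays sorted and nonnegative. Let $\omega>0$ be small.

*Case 1: $e(t)>0$ for all $t\ge s$.* Subtract $\omega$ from both $R(s)$ and $U(s)$. Then $X$ is unchanged, and the value rises by $\omega X(s)/T\ge0$.

*Case 2: there is a first $s'>s$ with $e(s')=0$.* Then $R(s')<\tilde R(s')$. If $s'<T$, the inequality $e(s'+1)\ge0$ gives

$$R(s'+1)\ge\tilde R(s'+1)\ge\tilde R(s')>R(s').$$

So moving $\omega$ from $R(s)$ to $R(s')$ keeps $R$ sorted. Make this move, and treat $U$ as follows.

- If $X(s)\ge X(s')$, make the same move in $U$. Then $X$ is unchanged, and the value rises by $\omega(X(s)-X(s'))/T\ge0$.
- If $X(s)<X(s')$, leave $U$ unchanged. Then $X(s)$ and $X(s')$ move toward each other, so they stay in $I_k$. The value rises by $\omega(U(s')-U(s))/T\ge0$.

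In every case (5) still holds, so $U\ge R\ge0$. No prefix sum of $U$ increases. Since $U$ was sorted before the move, no $\operatorname{low}_t(U)$ increases, and hence no right side of (6) increases.

The quantity $\operatorname{low}_t(R)$ changes only at indices where $e(t)>0$, and there it falls by $\omega$. It does fall at $t=s$. So (6) survives and $\Phi$ strictly decreases, a contradiction. This proves the claim.

By the claim, each scenario $z(t)=(U_k(t)-R_k(t))_k$ satisfies $(I-N)^{-1}z(t)=(U_k(t))_k$. The value of the family is therefore the average over $t$ of $\beta^\top z(t)-z(t)^\top(I-N)^{-1}z(t)$. Some scenario attains at least $J$. ∎

### Proof of Theorem 1

Part (b) follows from (a) and Lemma 1, because

$$\Pi(\ell+z)-\Pi(\ell)=\big(b-(M+M^\top)\ell\big)^\top z-z^\top Mz.$$

We prove (a).

*Step 1: normalization.* On $z\ge0$ we have $\partial H/\partial z_k\le b_k-2M_{kk}z_k$. So we may set $z_k=0$ and delete $k$ whenever $b_k\le0$. If nothing remains, we are done. We may also replace $\bar z_k$ by $\min\{\bar z_k,b_k/M_{kk}\}$.

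After rescaling the variables and the objective, the box is $[0,1]^n$, with $0<M_{kk}\le b_k$ and $\max_kb_k=1$. Putting $z_k=1/2$ in one coordinate with $b_k=1$, and zero elsewhere, shows that $H^*\ge1/4$. Set

$$\kappa=\frac1{\lceil20n^2/\delta\rceil},\qquad\eta=\frac{\kappa^2}{8n^2},\qquad\theta=(1+\eta)^{-(n+1)}.$$

Then $1-\theta\le2n\eta$ and $(1+\eta)/\theta\le1+\kappa$.

*Step 2: a network that tolerates rounding.* Put

$$G=I+M/\kappa,\qquad N=(I+\kappa M^{-1})^{-1}\ge0.$$

Then $G=(I-N)^{-1}\ge0$. So $N$ has spectral radius below one and $G=\sum_{i\ge0}N^i$. We work with

$$H_\kappa(z)=b^\top z-\kappa z^\top Gz=H(z)-\kappa\|z\|^2.$$

We need the path product inequality $G_{ij}G_{jk}\le G_{jj}G_{ik}$ [19]. To see it, note that $G_{ij}/G_{jj}$ is the total $N$-weight of the walks from $i$ that end on first reaching $j$. Hence $G_{ij}G_{jk}/G_{jj}$ is the weight of those walks from $i$ to $k$ that visit $j$, which is at most $G_{ik}$.

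Summing over $j$ gives $G^2\le(\operatorname{tr}G)\,G\le(2n/\kappa)G$. Let $G_\theta=(I-\theta N)^{-1}$. Then

$$G-G_\theta=(1-\theta)GNG_\theta\le(1-\theta)G^2\le\tfrac\kappa2G,$$

and therefore

$$G\le(1+\kappa)G_\theta. \tag{9}$$

*Step 3: the linear program.* Let $\mathcal Z=\{0,\kappa,2\kappa,\dots,1\}$. Let $g_0$ be the minimum of $1$ and the positive entries of $N$ and $G$. Let $g_1$ be the largest row sum of $G$. Let $\mathcal G$ consist of $0$ and the integer powers of $1+\eta$ in $[\theta\kappa g_0^2,\,2g_1/\theta]$. Both $|\mathcal G|$ and the bit lengths of its elements are polynomial in the input length and $1/\delta$.

Let $\pi$ fix some coordinates of $z$ at values in $\mathcal Z$. Introduce symbols $z_k\in\mathcal Z$, which must obey $\pi$, and symbols $u_k,v_{k0},\dots,v_{kn}\in\mathcal G$. Form the following *blocks*, each involving three symbols:

$$v_{kj}\ge v_{k,j-1}+\theta N_{kj}u_j\qquad(1\le k,j\le n), \tag{10}$$

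$$u_k\ge v_{kn}+z_k\qquad(1\le k\le n). \tag{11}$$

For each block, the program chooses a probability distribution on the triples that satisfy it. A symbol must have the same marginal distribution in all blocks containing it. The objective is to maximize $\sum_k\mathbb E[z_k(b_k-\kappa u_k)]$, where the $k$-th expectation is taken in block (11).

This is a linear program of polynomial size. Call its value $\mathrm{LP}(\pi)$. Let $h(\pi)$ be the maximum of $H_\kappa$ over the points of $\mathcal Z^n$ that obey $\pi$.

*Step 4: if $h(\pi)\ge0$, then $\mathrm{LP}(\pi)\ge h(\pi)-n\kappa$.* Let $z$ attain $h(\pi)$. Let $\operatorname{up}(\cdot)$ round a positive number up to a power of $1+\eta$, with $\operatorname{up}(0)=0$. Put

$$u_k=\operatorname{up}\big((Gz)_k/\theta\big),\qquad v_{k0}=0,\qquad v_{kj}=\operatorname{up}(v_{k,j-1}+\theta N_{kj}u_j).$$

Then (10) holds, and $v_{kn}\le(1+\eta)^{n+1}(NGz)_k=(NGz)_k/\theta$. Since $NGz+z=Gz$, (11) holds too. All these numbers lie in $\mathcal G$, by the choice of its endpoints. So the point masses at these values are feasible.

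If $H_\kappa(z)\ge0$, then $\kappa z^\top Gz\le b^\top z\le n$. Since $u\le(1+\kappa)Gz$, the objective is at least $H_\kappa(z)-n\kappa$.

*Step 5: if $\mathrm{LP}(\pi)\ge0$, then $h(\pi)\ge\mathrm{LP}(\pi)-2n\kappa$.* Take a rational optimal solution, and let $T$ be a common denominator of its probabilities. The number $T$ appears only in the analysis. Write each block's distribution as a table of $T$ equally likely rows.

The columns that represent one symbol in different tables are permutations of each other. So $\operatorname{low}_t$ of a symbol is well defined. Let $U_k$ and $Z_k$ be the columns of $u_k$ and $z_k$ in table (11), and put $R_k=U_k-Z_k\ge0$. By (11), (10) and superadditivity,

$$\operatorname{low}_t(R_k)\ge\operatorname{low}_t(v_{kn})\ge\sum_j\theta N_{kj}\operatorname{low}_t(U_j).$$

Apply Lemma 2 with the matrix $\theta N$ and $\beta=b/\kappa$. Take $I_k$ to be the point fixed by $\pi$, or $[0,1]$ if $z_k$ is free. We obtain $z\in[0,1]^n$ obeying $\pi$ with

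$$b^\top z-\kappa z^\top G_\theta z\ge\mathrm{LP}(\pi)\ge0.$$

Thus $\kappa z^\top G_\theta z\le n$, and (9) gives $H_\kappa(z)\ge\mathrm{LP}(\pi)-n\kappa$. Rounding $z$ down to $\mathcal Z^n$ loses at most a further $n\kappa$, since $G\ge0$ and $b\le\mathbf 1$.

*Step 6: the algorithm.* Fix $z_1,\dots,z_n$ in turn. At each stage try every value in $\mathcal Z$, and keep one that maximizes $\mathrm{LP}$.

Rounding an optimizer of $H$ down shows that initially $h\ge H^*-2n\kappa$. At each stage some value preserves $h$. By Steps 4 and 5, the chosen value lowers $h$ by at most $3n\kappa$. The nonnegativity hypotheses of those steps hold inductively, because

$$H^*-2n\kappa-3n^2\kappa\ge H^*-\delta/4\ge(1-\delta)H^*>0.$$

The final point satisfies $H(z)\ge H_\kappa(z)\ge(1-\delta)H^*$. We have solved $n|\mathcal Z|$ linear programs of polynomial size. ∎

### Proof of Theorem 2

Membership in NP follows from [20]. For hardness, take a Subset Sum instance with positive integers $w_1,\dots,w_r$ and target $W$.

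*Step 1: a quadratic that vanishes only at solutions.* For $y,y'\ge0$, the function

$$\varphi(\zeta;y,y')=(y-y'-\zeta)^2+2yy'=y^2+y'^2-2\zeta(y-y')+\zeta^2$$

is nonnegative. It vanishes exactly when $y=\zeta^+$ and $y'=(-\zeta)^+$.

Take nonnegative variables $x_0$ and $y_{j1},\dots,y_{j4}$ for $1\le j\le r$. Define the affine forms

$$\beta_j=y_{j1}-y_{j3},\qquad\zeta_j=x_0+1-2^{r-j}-\sum_{i<j}2^{r-i}\beta_i.$$

For $\lambda\in(0,1)$, put

$$\begin{aligned}F={}&\sum_j\lambda^{2j}\big[\varphi(\zeta_j;y_{j1},y_{j2})+\varphi(\zeta_j-1;y_{j3},y_{j4})\big]\\&+\lambda^{2r+2}\Big[\sum_jy_{j1}y_{j4}+\Big(\sum_jw_j\beta_j-W\Big)^2\Big]\ \ge\ 0.\end{aligned}$$

Suppose $F=0$. Then $\beta_j=\zeta_j^+-(\zeta_j-1)^+$ and $\zeta_j^+(1-\zeta_j)^+=0$. So $\beta\in\{0,1\}^r$, and $\beta$ solves the instance.

Conversely, given a solution $\beta$, take $x_0=\sum_j2^{r-j}\beta_j$. Then $\zeta_j\ge1$ when $\beta_j=1$, and $\zeta_j\le0$ when $\beta_j=0$. Choosing the $y$'s as the corresponding positive and negative parts gives $F=0$, with all variables at most $2^r$.

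Let $\nu=4r$ and $\gamma=1/(100\nu)$. Rename the scaled variables $\lambda^jy_{js}$ as $x_1,\dots,x_\nu$. Every coefficient of $\lambda^j\zeta_j$ and of $\lambda^{r+1}y_{js}$ is then a multiple of $\lambda$. Hence

$$F=\sum_{i=1}^\nu x_i^2+\lambda F_1,$$

where the coefficients of the quadratic $F_1$ are explicit integer polynomials in $\lambda$. Choose a rational $\lambda$ of polynomial length so that every coefficient of $\lambda F_1$ has absolute value at most $\gamma^3$.

*Step 2: two more units.* Add variables $x_o,x_*\ge0$, and order the indices as $0,1,\dots,\nu,o,*$. With $\Lambda=2^{r+1}$ and $s=x_1+\dots+x_\nu$, put

$$\hat F=F+(x_0+\gamma s+8x_*-\Lambda)^2+(\gamma x_0+\gamma s+x_o-\Lambda/\gamma)^2.$$

At the zero of $F$ constructed above, both new squares vanish for suitable $x_o,x_*\ge0$. So $\hat F\ge0$ on the orthant, and it has a zero there exactly when the instance is solvable.

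Write $\hat F=x^\top Mx-b^\top x+\hat F(0)$ with $M$ lower triangular. Below, $i$ and $j$ range over $1,\dots,\nu$, with $j<i$. Up to errors of at most $\gamma^3$,

$$M_{00}=1+\gamma^2,\quad M_{ii}=1+2\gamma^2,\quad M_{i0}=2\gamma+2\gamma^2,\quad M_{ij}=4\gamma^2,$$

$$b_0=4\Lambda,\qquad b_i=2(1+\gamma)\Lambda.$$

The remaining entries are exact:

$$M_{oo}=1,\quad M_{o0}=M_{oi}=2\gamma,\quad b_o=2\Lambda/\gamma,$$

$$M_{**}=64,\quad M_{*0}=16,\quad M_{*i}=16\gamma,\quad M_{*o}=0,\quad b_*=16\Lambda.$$

*Step 3: the network.* Let $*$ be the only in-house unit. Set $\alpha_*=1/64$, and $\alpha_k=2/M_{kk}\in[1.99,2]$ for $k\ne*$. Then $AM-S=I+L$ with $L$ strictly lower triangular, and

$$L_{i0}\in[3\gamma,5\gamma],\quad L_{ij}\in[7\gamma^2,9\gamma^2],\quad L_{o0}=L_{oi}=4\gamma,$$

$$L_{*0}=1/4,\quad L_{*i}=\gamma/4,\quad L_{*o}=0.$$

Only intermediate indices $i\in\{1,\dots,\nu\}$ with $l<i<k$ contribute to $(L^2)_{kl}$. For these, $L_{ki}\le2L_{kl}$, and $\sum_iL_{il}\le5\gamma\nu=1/20$. So $L^2\le L/10$.

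Define $P=I-(I+L)^{-1}$. The identities

$$P=(L-L^2)(I+L^2+L^4+\cdots),\qquad P=L-PL$$

give $0.9L\le P\le L$. Thus $P$ is nonnegative and acyclic, with column sums at most $1/20+4\gamma+1/4<1/3$. The matrix in (3) is our $M$.

*Step 4: potentials and costs.* Let $g=(I-P)Ab$. We have $(Ab)_0\in[7\Lambda,9\Lambda]$, $(Ab)_i\in[3\Lambda,5\Lambda]$, $(Ab)_o=4\Lambda/\gamma$ and $(Ab)_*=\Lambda/4$. Therefore $g_0>0$, and

$$g_i\ge(3-45\gamma-45\nu\gamma^2)\Lambda>0,\qquad g_o\ge(4/\gamma-36\gamma-20\nu\gamma)\Lambda>0,$$

$$g_*\le\Lambda/4-0.9\cdot7\Lambda/4<0.$$

Set $d_k=g_k$ and $c_k=0$ for $k\ne*$. Set $d_*=0$ and $c_*=-64g_*$, and let all operating costs vanish. Every out-house unit is then self-sufficient.

Column $*$ of $P$ is zero, so $d-(I-P)Ac=g$. Hence the vector in (3) is our $b$, and $\Pi=\hat F(0)-\hat F$. It follows that $\Pi^*\ge\hat F(0)$ exactly when the instance is solvable. All data have polynomial length. ∎

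### Proof of Proposition 1

By Lemma 1(b), $a\ge0$ and

$$(1+\sigma_k)a_k=d_k-\alpha_kc_k+(PAc+PSa)_k>2\ell_k.$$

So $f:=a-\ell>0$, and the constraints read $Bm\le f$.

At a local maximizer, let $W=\{k:m_k\le0\}$. By (8), $x_W=\ell_W$. Hence $B_{WW}m_W\ge f_W>0$, which forces $m_W>0$. So $W$ is empty, and every local maximizer lies in the polytope $\mathcal P=\{m\ge0:Bm\le f\}$.

For $m\ge0$, the $k$-th constraint is equivalent to $m_k(f-Bm)_k\ge0$; both hold automatically when $m_k=0$. In the variables $y_k=m_k^2$, this reads

$$f_k\sqrt{y_k}+\sum_{l\ne k}|B_{kl}|\sqrt{y_ky_l}-B_{kk}y_k\ge0.$$

The left side is concave. The profit is the sum of the same expressions with $a_k>0$ in place of $f_k$, so it is strictly concave in $y$. Thus there is exactly one local maximizer $m^*$.

To compute it, consider the convex body

$$\mathcal K=\{(m_1^2,\dots,m_n^2,t):m\in\mathcal P,\ -1\le t\le m^\top(a-Bm)\}.$$

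It has explicit inner and outer balls, because $[0,\min_kf_k/B_{kk}]^n\subset\mathcal P\subset[0,Mf]$ and the profit is nonnegative on $\mathcal P$. Weak membership is decided by approximating square roots and testing the resulting rational point. For such a body, a linear function can be maximized to any accuracy in time polynomial in the number of bits required [21, §4.3]. We maximize $t$.

By [20], a rational quadratic program over a polytope has an optimizer of polynomial bit length. So the denominators of $m^*$ are at most some $D$ of polynomial length. Apply the same fact to the $2n$ polytopes $\mathcal P\cap\{\pm(m_k-m_k^*)\ge1/(8D^2)\}$. On each nonempty one, the profit falls short of $\Pi^*$ by a positive rational of polynomial length. Polynomially many bits of accuracy therefore locate every $m_k^*$ within $1/(4D^2)$, and continued fractions recover it exactly. ∎

### Proof of Theorem 3

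Let $(x,m)$ and $(x',m')$ be optimal for $d$ and $d'$. Write $(\bar x,\bar m)$ for their midpoint, and put

$$\xi=\frac{x'-x}2,\qquad\mu=\frac{m'-m}2,\qquad\Delta=\frac{Q\,|d'-d|}2.$$

By Lemma 1(b), $|\xi+B\mu|\le\Delta$.

For $w\ge|\mu|$, let $\chi_k(w)=\xi_k\mu_k/w_k$, read as zero when $\mu_k=0$. Then $|\chi(w)|\le|\xi|$ and $\chi(w)^\top w=\xi^\top\mu$. Consider

$$\mathcal W=\{w\ge|\mu|:\ \chi(w)+Bw\le\Delta\}.$$

This set contains $|\mu|$. Indeed, if $\mu_k\ne0$, the sign pattern of $B$ gives

$$\chi_k(|\mu|)+(B|\mu|)_k\le\operatorname{sgn}(\mu_k)\,(\xi+B\mu)_k\le\Delta_k.$$

If $\mu_k=0$, the left side is at most zero.

The set $\mathcal W$ is closed, and it is bounded above by $M(\Delta+|\xi|)$. Take $w\in\mathcal W$ with the largest coordinate sum. Then $\chi(w)+Bw=\Delta$. Otherwise some constraint $k$ is slack, and raising $w_k$ slightly would violate neither it nor any other constraint.

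By Lemma 1(b), the pairs

$$(\bar x+\chi(w),\ \bar m+w)\qquad\text{and}\qquad(\bar x-\chi(w),\ \bar m-w)$$

are sales and margins for $d\vee d'$ and $d\wedge d'$, respectively. Both sales vectors are at least $\bar x-|\xi|=x\wedge x'\ge\ell$, so both are feasible. Their profits add up to

$$2\bar x^\top\bar m+2\xi^\top\mu=x^\top m+x'^\top m'.$$

This proves supermodularity.

If $d\le d'$, the two new pairs must both be optimal. The first has margins $\bar m+w\ge m\vee m'$.

Now take $d=d'$, and let $m$ have the largest coordinate sum among optimal margin vectors. The preceding statement forces $m\ge m'$ for every optimal $m'$. So a greatest optimal margin vector exists. Taking $d\le d'$ shows that it is nondecreasing in $d$.

Finally, $q_k=C_0+m_k$, while (2) and (7) give

$$(I+S-SP)\,Ap=A(c+m)+Sd.$$

The matrix $I+S-SP$ has positive column sums, so it is an M-matrix. Hence $p$ is nondecreasing in $(m,d)$, and both conclusions pass from margins to prices. ∎
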